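# Linking distance and threshold shift in the clustering of Gaussian excursion sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Wang (2019) put two points of an excursion set in the same cluster when a chain with steps shorter than $\delta$ joins them. We ask how far the threshold must be lowered to have a comparable effect on connection probabilities. We consider stationary Gaussian fields on $\mathbb R^d$, $d\ge2$, with Matérn covariance of smoothness $\nu$ or Gaussian covariance ($\nu=\infty$). For bounded thresholds and small $\delta$, the answer is of order $\delta^{\min(\nu,2)}$, uniformly over convex windows, and the percolation threshold moves by the same order. At $\nu=2$ our upper and lower bounds differ by a logarithm. In the plane at threshold zero, every $\delta>0$ creates an unbounded cluster, and the large-window distribution of cluster areas has a tail bounded by a stretched exponential. We also show that the $\delta$-neighbourhood of an excursion set is stochastically dominated, on the whole space, by the excursion set at a slightly lower threshold. The proofs rest on moment bounds for the field near a pivotal point that do not depend on the event considered.

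**Keywords and phrases:** Cluster size distribution, excursion set, Matérn field, percolation, stochastic domination.

## 1. Introduction

Patches of vegetation or wet soil are often modelled by the set where a random field exceeds a threshold $c$. Chen and Wang (2019) defined a distribution function for the areas of such patches. To keep the number of patches finite, they merge pieces that lie less than a distance $\delta$ apart. They regard $\delta$ as a technical device and expect a small value to make no practical difference. However, their data contain more than two million clusters. A large window has many narrow gaps, and closing one of them may join two large clusters. It is therefore natural to measure $\delta$ against the other parameter of the model. *By how much must $c$ be lowered, with $\delta=0$, to make connections as likely as they are with linking distance $\delta$?*

We answer this question for Gaussian fields with Matérn or Gaussian covariance, bounded $c$ and small $\delta$. The shift has order $\delta^{\min(\nu,2)}$, up to a logarithmic gap at $\nu=2$, with constants that do not depend on the window (Theorem 3.2). For the covariances $e^{-r^2}$ and $e^{-10r}$ simulated by Chen and Wang, the orders are $\delta^2$ and $\sqrt\delta$. In the plane their default threshold $c=0$ is critical for $\delta=0$, and it becomes supercritical for every $\delta>0$ (Theorem 3.4).

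The case $\delta=0$ has been studied extensively. For smooth planar fields the critical level is zero under mild conditions; see Rivera and Vanneuville (2020); Muirhead and Vanneuville (2020); Muirhead, Rivera and Vanneuville (2023). Beliaev and Muirhead (2018) control the effect of discretisation on level sets, and Cheng and Ginos (2026) study cluster size distributions on lattices. Our strategy of comparing derivatives in two parameters is that of Aizenman and Grimmett (1991), who proved that essential enhancements move the critical point of independent percolation. For continuous Gaussian fields, Duminil-Copin, Rivera, Rodriguez and Vanneuville (2023) proved a strict inequality between the critical levels in dimensions two and three.

The closest work is Severo (2022), which builds on Duminil-Copin, Goswami, Rodriguez and Severo (2023). It shows that truncating and discretising a smooth field changes certain connection probabilities by no more than a small change of level, uniformly in the window. That theorem bounds the effect of a perturbation from above, and its extension to all increasing events is left open there. For the perturbation studied here we obtain matching orders from both sides when $\nu\neq2$, we allow rough fields, and one of our comparisons (Theorem 3.3) covers all increasing events. We know of no earlier estimate of the effect of $\delta$ on the critical level.

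The difficulty is that the field is unbounded, so it could be unusually steep or flat precisely where a connection is decided. We exclude this by an integration by parts in two directions at once. It gives moment bounds at a pivotal point that hold uniformly over increasing events, without local surgery.

Section 2 sets up the notation. Section 3.1 contains the moment bounds, Section 3.2 compares $\delta$ with the threshold, and Section 3.3 treats the distribution of cluster areas. Section 4 lists what remains open. The longer proofs are in the Appendix.

## 2. Preliminaries

Let $d\ge2$. We write $B(s,r)$ for a closed ball, $I^\delta$ for the closed $\delta$-neighbourhood of a set $I$, and $\lambda$ for Lebesgue measure. Throughout, $y$ is a continuous centred stationary Gaussian field on $\mathbb R^d$ with covariance $K$, where $K(0)=1$. Either $K(s)=e^{-\kappa^2|s|^2}$, and we put $\nu=\infty$, or $K$ is the Matérn covariance

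$$K(s)=\int_0^\infty G_\rho(s)h(\rho)\,d\rho,\qquad G_\rho(s)=e^{-|s|^2/\rho^2},\qquad h(\rho)\propto\rho^{2\nu-1}e^{-\kappa^2\rho^2/4}.\tag{2.1}$$

Here $\kappa,\nu>0$, and $\nu=1/2$ gives $e^{-\kappa|s|}$. We call $y$ *smooth* if $\nu>2$ and *rough* otherwise. Fix $L\ge1$, a bound for the thresholds. Constants $C$ depend only on $K$, $d$, $L$ and their subscripts, unless stated otherwise.

Let $H$ be the Cameron–Martin space of $y$. We use the following standard facts. The function $K$ is positive and decays exponentially, and its spectral density is positive. In the Matérn case $H$ is the Sobolev space of order $\nu+d/2$, and

$$K(s+v)\le Ce^{C|v|}K(s),\qquad |\partial^jK(s)|\le C_jK(s)\ \ (|s|\ge1),\qquad \|\phi(\cdot/r)\|_H\asymp r^{-\nu}\ \ (r\le2),\tag{2.2}$$

for each nonzero Schwartz function $\phi$.

Fix $\beta<\nu$, with $\beta\in(2,3)$ in the smooth case and $\beta\in(0,1)$ in the rough case. Let $\alpha$ be its fractional part. Then $N(s)=\|y\|_{C^\beta(B(s,3))}$ is almost surely finite.

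Let $H_0$ be the set of exponentially decaying elements of $H$. For $g\in H_0$, let $y_g(z)$ be the element of the Gaussian space of $y$ with $E[y_g(z)y(s)]=g(s-z)$ for all $s$. Thus $y_K=y$. We take $y_g$ measurable in $z$, and continuous when possible.

**Definition 2.1.** (Clusters). Let $A_c=\{s:y(s)>c\}$. A *$\delta$-chain* is a finite sequence of points with consecutive distances less than $\delta$. The *$\delta$-clusters* of a set are the classes of points joined by $\delta$-chains in it. For $\delta=0$ we use continuous paths instead. Put
$$c^*(\delta)=\sup\{c: A_c\text{ has an unbounded $\delta$-cluster with positive probability}\}.$$
Let $P_{\delta,c}(I,J;D)$ be the probability that some $\delta$-cluster of $A_c\cap D$ meets both $I$ and $J$.

**Definition 2.2.** (Threshold functionals). A *score* is a nondecreasing functional $w$ of a continuous function $f$ that satisfies $w(f+a)=w(f)+a$ for constants $a$ and depends only on the values of $f$ on a set of diameter at most one. A *threshold functional* has the form
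$$T(f)=\sup_{\Gamma}\inf_{w\in\Gamma}w(f),$$
where $\Gamma$ ranges over a nonempty family of nonempty sets of scores, all determined by $f$ on one compact cube $\Lambda$.

An example is the highest level at which $I$ and $J$ are connected. Such thresholds, and the locations where they are attained, are central in Muirhead, Rivera and Vanneuville (2023).

A threshold functional is Lipschitz on $C(\Lambda)$. By Phelps (1978), a Lipschitz function on a separable Banach space is Gateaux differentiable almost everywhere for every nondegenerate Gaussian measure. Hence $T$ is almost surely differentiable at $y$. By monotonicity and $T(f+a)=T(f)+a$, the derivative is a probability measure $\mu$ on $\Lambda$.

A *test function* is a smooth nondecreasing $U$ whose derivative $u$ is supported in $[-L-2,L+2]$. Writing $T=T(y)$, the derivative of $U(T)$ in the direction $g$ is $\partial_gU(T)=u(T)\int g\,d\mu$.

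**Definition 2.3.** (Pivotal laws). If $Eu(T)>0$, the *pivotal law* $Q$ of the pair $(y,S)$ is given by
$$E_Q\Phi(y,S)=\frac{E\big[u(T)\int\Phi(y,s)\,\mu(ds)\big]}{Eu(T)}.$$

This is a variant of the pivotal measures of Beliaev, Muirhead and Rivera (2020). When $Eu(T)=0$, the differential inequalities below hold trivially.

**Lemma 2.1.** *Under every pivotal law, $B(S,2)$ almost surely contains a point where $|y|\le L+2$.*

*Proof.* Suppose $y-T$ has no zero in $B(s,2)$. Then it has constant sign there, with modulus at least some $\eta>0$. A perturbation supported in $B(s,1)$ affects only scores whose values lie between the extremes of $y$ on $B(s,2)$. If the perturbation is small, truncating the scores to $[T-\eta/2,T+\eta/2]$ removes its effect. Truncation commutes with suprema and infima, so $T$ is unchanged and $s\notin\operatorname{supp}\mu$. Finally, $|T|\le L+2$ under $Q$. □

**Lemma 2.2.** *Let $(V_t)_{t_0\le t\le t_1}$ be real random variables, continuous in law. Let $a(t)\ge0$ be continuous with integral $\bar a\le1$, and let $\varepsilon>0$. Suppose that for all $t<t_1$, and all test functions with $u$ supported in an interval of length $\varepsilon$, the upper right derivative of $EU(V_t)$ is at most $a(t)Eu(V_t)$. Then*
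$$P(V_{t_1}>c)\le P(V_{t_0}>c-\bar a),\qquad |c|\le L+1.$$
*The same holds with the lower right derivative and both inequalities reversed.*

*Proof.* Take $u$ supported in a short interval $[c,c+\varepsilon']$. The continuous function $t\mapsto EU(V_t+\int_t^{t_1}a)$ has a right Dini derivative of constant sign, so it is monotone. Let $U$ tend to $1_{(c,\infty)}$. □

## 3. Main results

### 3.1. The field near a pivotal point

In this subsection $Q$ is any pivotal law. No constant depends on $T$, $\Lambda$ or $U$.

**Lemma 3.1.** *Let $\chi,g\in H_0$, and write $X=y_\chi(z)$ and $Y=y_g(z)$. Let $\Psi=\Psi(X,Y)$ be smooth, with $\Psi$ and its derivatives of polynomial growth. Then*
$$E_Q\int\chi(S-z)\,(Y\Psi-\partial_g\Psi)\,dz=E_Q\int g(S-z)\,(X\Psi-\partial_\chi\Psi)\,dz,\tag{3.1}$$
*where $\partial_g=\langle\chi,g\rangle_H\partial_X+\|g\|_H^2\partial_Y$ and $\partial_\chi=\|\chi\|_H^2\partial_X+\langle\chi,g\rangle_H\partial_Y$.*

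*Proof.* Fix $z$. The operators $X-\partial_\chi$ and $Y-\partial_g$ commute. Two Gaussian integrations by parts give
$$E\big[\partial_{\chi(\cdot-z)}U(T)\,(Y-\partial_g)\Psi\big]=E\big[U(T)\,(X-\partial_\chi)(Y-\partial_g)\Psi\big]=E\big[\partial_{g(\cdot-z)}U(T)\,(X-\partial_\chi)\Psi\big].$$
Integrate over $z$ and divide by $Eu(T)$. The integrals converge absolutely because $\Lambda$ is compact and $\chi,g$ decay exponentially. □

When $\chi$ is positive, (3.1) transfers bounds on $X$ to bounds on $Y$. We start with $\chi=K$, because then $X=y(z)$ is controlled near $S$ by Lemma 2.1. Put
$$[g]_m=\|g\|_H+\Big(\int|g|^mK^{1-m}\Big)^{1/m}.$$

**Lemma 3.2.** *For every even $m\geq2$ and every $g\in H_0$,*
$$E_QN(S)^m\le C_m,\qquad E_Q\int_{B(S,3)}|y_g(z)|^m\,dz\le C_m[g]_{2m}^m.$$

*Proof.* See Appendix A.1. □

For rough fields we need bounds at every small scale. Fix an even $m>\max(d,d/\nu)$, and define
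$$\chi_r=r^\nu G_r,\qquad \|Z\|_r^m=E_Q\int(\sqrt\pi r)^{-d}G_r(S-z)|Z(z)|^m\,dz.$$

**Lemma 3.3.** *Let $y$ be rough and $0<r\le2$. If $\|g\|_H\le1$ and $|g|\le\chi_r$, then $\|y_g\|_r\le C$.*

*Proof.* By (2.2), $\|\chi_r\|_H\le C$. Suppose that $\|g\|_H\le C$ and $|g|\le\theta\chi_r$ with $\theta\le1$. Apply (3.1) with $\chi=\chi_r$ and $\Psi=Y^{m-1}$. Hölder's inequality gives
$$\|y_g\|_r^m\le C\|y_g\|_r^{m-2}+\theta\|y_{\chi_r}\|_r\|y_g\|_r^{m-1}.$$
All terms are finite, so
$$\|y_g\|_r\le C+\theta\|y_{\chi_r}\|_r.\tag{3.2}$$
It remains to bound $\|y_{\chi_r}\|_r$. We have $\chi_{r/2}\le2^{-\nu}\chi_r$ and $\|Z\|_{r/2}\le2^{d/m}\|Z\|_r$. Hence (3.2) yields
$$\|y_{\chi_{r/2}}\|_{r/2}\le C+2^{d/m-\nu}\|y_{\chi_r}\|_r.$$
Since $d/m<\nu$, this is a contraction, and it suffices to treat $r\in(1,2]$.

For such $r$, (2.2) gives $[\chi_r(\cdot-v)]_{2m}\le Ce^{C|v|}$. By Lemma 3.2, $E_Q\int_{B(S+v,3)}|y_{\chi_r}|^m\le Ce^{C|v|}$. Summing over a lattice of vectors $v$ against the Gaussian weight completes the proof. □

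For $i=1,2$, let $O_i(f;s,r)$ be the distance in $C(B(s,r))$ from $f$ to the polynomials of degree less than $i$. Put
$$\sigma_i(r)=r^{\min(\nu,i)}\quad(\nu\ne i),\qquad \sigma_i(r)=r^i\log(1/r)\quad(\nu=i).$$

**Theorem 3.1.** *For every pivotal law, $i=1,2$ and $0<r\le1/2$, we have $E_QO_i(y;S,r)\le C\sigma_i(r)$.*

*Proof.* See Appendix A.2. □

### 3.2. The linking distance and the threshold

Theorem 3.1 converts a local change of the scores into a deterministic change of level.

**Lemma 3.4.** *Let $T_1$ be obtained from a threshold functional $T_0$ by replacing each score $w$ by a score $w'$. Suppose that each pair $w,w'$ depends on a common set of diameter at most one, and that $w'(f)-w(f)\le2O_i(f;s,r)$ for all $f$ and all $s$ in that set. If $r\le1/C$, then*
$$P(T_1>c)\le P\big(T_0>c-C\sigma_i(r)\big),\qquad|c|\le L+1.$$

*Proof.* Let $T_t$ have scores $(1-t)w+tw'$. Then
$$T_{t+\varepsilon}(y)\le T_t\big(y+2\varepsilon O_i(y;\cdot,r)\big).$$
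The function $O_i(y;\cdot,r)$ is continuous, and Gateaux differentiability at $y$ holds in all directions simultaneously. By dominated convergence and Theorem 3.1, the upper right derivative of $EU(T_t)$ is at most $C\sigma_i(r)Eu(T_t)$. Apply Lemma 2.2. □

We can now state the main theorem. Its two shifts have the same order unless $\nu=2$.

**Theorem 3.2.** *There are $\delta_0,b_1,C_1>0$, depending only on $K$, $d$ and $L$, with the following property. Let $D$ be compact and convex, and let $I,J\subset D$ be nonempty compact sets at distance at least one. For $0<\delta\le\delta_0$ and $|c|\le L$,*
$$P_{\delta,c}(I,J;D)\le P_{0,\;c-C_1\sigma_2(\delta)}(I,J;D),\tag{3.3}$$
$$P_{\delta,c}(I^\delta,J^\delta;D^\delta)\ge P_{0,\;c-b_1\delta^{\min(\nu,2)}}(I,J;D).\tag{3.4}$$

*Proof.* Let $\Gamma$ range over the $\delta$-chains in $D$ from $I$ to $J$. Give a step $(p,q)$ the scores
$$w(f)=\min_{[p,q]}f,\qquad w'(f)=\min(f(p),f(q)).$$
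Then $P(T_0>c)=P_{0,c}(I,J;D)$ and $P(T_1>c)=P_{\delta,c}(I,J;D)$. The two scores agree on affine functions, and $[p,q]\subset B(s,\delta)$ for every $s\in[p,q]$. Hence $w'(f)-w(f)\le2O_2(f;s,\delta)$, and Lemma 3.4 gives (3.3).

Inequality (3.4) is proved in Appendix A.3 for rough fields and in Appendix A.4 for smooth fields. □

The level $c^*(0)$ is finite. Indeed, Muirhead (2023, Section 3) proves this for a class that includes all stationary Gaussian fields with Hölder continuous, exponentially decaying covariance.

**Corollary 3.1.** *For all sufficiently small $\delta>0$,*
$$b_1\delta^{\min(\nu,2)}\le c^*(\delta)-c^*(0)\le C_1\sigma_2(\delta).$$

*Proof.* Take $L=|c^*(0)|+1$. For $\delta\geq0$ and $c'<c$, only finitely many $\delta$-clusters of $A_{c'}$ meet the compact set $\{y\ge c\}\cap B(0,2)$, since the clusters are open and disjoint. So if $A_c$ connects $B(0,2)$ to arbitrarily distant points, $A_{c'}$ has an unbounded $\delta$-cluster. Conversely, if an unbounded cluster has positive probability, then by stationarity one meets $B(0,1)$ with positive probability.

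Now apply (3.3) and (3.4) with $D=B(0,R)$, $I=B(0,1)$ and $J=\{R-1\le|s|\le R\}$, and let $R\to\infty$. □

The next result covers all increasing events, at the cost of replacing $\sigma_2$ by $\sigma_1$.

**Theorem 3.3.** *For $|c|\le L$ and $0<\delta\le1/C$, there is a coupling of two copies $y,y'$ of the field such that, almost surely on all of $\mathbb R^d$,*
$$\{y\ge c\}^\delta\subset\{y'\ge c-C\sigma_1(\delta)\}.$$

*Proof.* Let $D$ be a ball. Let $\mathcal E$ be a nonempty increasing family of nonempty compact subsets of $D$, closed in the Hausdorff metric. Put
$$T_0(f)=\sup_{\Gamma\in\mathcal E}\min_{s\in\Gamma}f(s),\qquad T_1(f)=\sup_{\Gamma\in\mathcal E}\min_{s\in\Gamma}\max_{B(s,\delta)}f.$$
Since $\mathcal E$ is closed and increasing, $T_0\ge c$ if and only if $\{y\ge c\}\cap D\in\mathcal E$. The same holds for $T_1$ and $\{y\ge c\}^\delta\cap D$. Lemma 3.4 applies with $i=1$ and $r=2\delta$. Letting the level increase to $c$ gives $P(T_1\ge c)\le P(T_0\ge c-C\sigma_1(\delta))$.

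On a Polish space with a closed partial order, domination on closed increasing sets yields a monotone coupling (Strassen's theorem; see Kamae, Krengel and O'Brien (1977)). This couples the two sets inside $D$. The closed subsets of $\mathbb R^d$ form a compact metrisable space in the Fell topology, and inclusion is a closed relation. A subsequential limit as $D\uparrow\mathbb R^d$ therefore couples the whole sets. Finally, sample each field conditionally on its set. □

**Remark 1.** The order in Theorem 3.3 is optimal for $\nu\ne1$. For $|v|=\delta$, the probability $P(y(0)<c\le y(v))$ has order $\delta^{\min(\nu,1)}$, so thickening adds at least this much volume fraction. Thus thickening a smooth excursion set acts on volume like a shift of order $\delta$, but on connections like a shift of order $\delta^2$.

### 3.3. Applications to the distribution of cluster areas

Let $d=2$, and take $L=1$ in Theorem 3.2. Let $N_x$ be the number of $\delta$-clusters of $A_c\cap[0,R]^2$ with area greater than $x$. The distribution function of Chen and Wang (2019) for this window is $F_R(x)=1-EN_x/EN_0$.

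**Theorem 3.4.** *Let $d=2$. Then $c^*(0)=0$. For all $\delta>0$ and $c\in\mathbb R$, $F_R$ converges pointwise to a distribution function $F_\infty$ as $R\to\infty$. Moreover:*

1. *If $c<b_1\min(\delta,\delta_0)^{\min(\nu,2)}$, and in particular if $c=0$, then $A_c$ almost surely has a unique unbounded $\delta$-cluster, and $\lim_R\int x\,dF_R>\int x\,dF_\infty$.*
2. *If $\delta\le\delta_0$ and $c>C_1\sigma_2(\delta)$, then all $\delta$-clusters are almost surely bounded, and $\lim_R\int x\,dF_R=\int x\,dF_\infty$.*

*In both cases $1-F_\infty(x)\le Ce^{-b\sqrt x}$, with $b,C>0$ depending also on $c$ and $\delta$.*

*Proof.* See Appendix A.5. □

**Remark 2.** Chen and Wang conjecture that the exponential covariance may produce power-law areas. For this covariance and small $\delta$, Theorem 3.4 shows that $F_\infty$ can have a power-law upper tail only if $b_1\sqrt\delta\le c\le C_1\sqrt\delta$. It does not exclude an approximate power law over a bounded range of areas.

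**Remark 3.** The identity $c^*(0)=0$ is known for sufficiently smooth fields, and we deduce it from that case. For Matérn fields with $\nu\le1$, it locates the critical level in a special case of Question 1.13 of Muirhead, Rivera and Vanneuville (2023).

## 4. Concluding remarks

For Matérn and Gaussian covariances, we have bounded the effect of a small linking distance above and below by changes of threshold, uniformly in the window. Close to the critical level, even a very small $\delta$ changes the phase of the model.

Three matters remain open. At $\nu=2$ we only place the shift between constant multiples of $\delta^2$ and $\delta^2\log(1/\delta)$. For other $\nu$ we do not prove that $(c^*(\delta)-c^*(0))/\delta^{\min(\nu,2)}$ converges. Finally, Lemma 3.2 uses $K>0$, so the third covariance simulated by Chen and Wang, $\sin(r)/r$, is not covered.

## Appendix A: Proofs of Lemmas and Theorems

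### A.1. Proof of Lemma 3.2

Let $\psi(x)=(1+x^2)^{-1/2}$. We first show that
$$E_Q\int K(S-z)\,|y_g(z)|^m\psi(y(z))^m\,dz\le C_m[g]_m^m.\tag{A.1}$$
We may assume $[g]_m=1$. In (3.1) take $\chi=K$ and $\Psi=Y^{m-1}\psi(X)^m$, and put $V=|Y|\psi(X)$. Then $Y\Psi=V^m$. Since $\psi\le1$, $|\psi'|\le\psi$ and $|x|\psi(x)\le1$, each of $|X\Psi|$, $|\partial_X\Psi|$ and $|\partial_Y\Psi|$ is at most $m(1+V)^{m-1}$. The inner products in (3.1) have modulus at most one. Therefore
$$E_Q\int K(S-z)V^m\,dz\le3m\,E_Q\int(K+|g|)(S-z)\,(1+V)^{m-1}\,dz.$$
Apply Hölder's inequality for the measure $K(S-z)\,dz\,dQ$, using $\int(|g|/K)^mK\le1$. The right side is then at most $C_m\big(1+E_Q\int K(S-z)V^m\,dz\big)^{1-1/m}$. The left side is finite, so (A.1) follows.

Let $k=\lfloor\beta\rfloor$ and choose $\alpha<\alpha'<\min(1,\nu-k)$. For $|j|\le k$ and $v,v'\in B(0,6)$,
$$[\partial^jK(\cdot-v)]_m\le C_m,\qquad[\partial^jK(\cdot-v)-\partial^jK(\cdot-v')]_m\le C_m|v-v'|^{\alpha'}.\tag{A.2}$$
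Indeed, the $H$-norms are the standard deviations of $\partial^jy(v)$ and of its increments. For the integrals, use $|g|\le\|g\|_H$ on $B(0,7)$. Outside that ball, use the mean value theorem with (2.2), or with $|\partial^iK(s-v)|\le C_ie^{C|s|}K(s)$ in the Gaussian case.

For $z\in B(S,3)$ we have $B(S,3)\subset B(z,6)$. If $m>2d/(\alpha'-\alpha)$, the fractional Sobolev embedding gives
$$N(S)^m\le C_m\sum_{|j|\le k}\iint_{B(0,6)^2}\Big(|\partial^jy(z+v)|^m+\frac{|\partial^jy(z+v)-\partial^jy(z+v')|^m}{|v-v'|^{\alpha'm}}\Big)dv\,dv'.$$
Multiply by $\psi(y(z))^m$, integrate over $z\in B(S,3)$, and use (A.1) and (A.2). This gives
$$E_Q\Big[N(S)^m\int_{B(S,3)}\psi(y(z))^m\,dz\Big]\le C_m.$$
By Lemma 2.1, $|y|\le C$ on some ball of radius $(1+N(S))^{-1/\alpha}$ inside $B(S,3)$. The inner integral is thus at least $(1+N(S))^{-d/\alpha}/C_m$. Since $m$ can be arbitrarily large, all moments of $N(S)$ are bounded.

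On $B(S,3)$ we have $\psi(y)\ge(1+N(S))^{-1}$. The second assertion now follows from the Cauchy–Schwarz inequality and (A.1) with exponent $2m$. □

### A.2. Proof of Theorem 3.1

In the smooth case $O_i(y;S,r)\le CN(S)r^i$, and Lemma 3.2 applies.

Let $y$ be rough. Put $K_*=\int_1^\infty G_\rho h(\rho)\,d\rho$, and consider the smooth fields $W_\rho=y_{G_\rho}$ and $W_*=y_{K_*}$. Let $\rho\le t\le1$ and $|j|\le3$. The function $g=\rho^{\nu+|j|}\partial^jG_\rho$ satisfies $\|g\|_H\le C$ and $|g|\le C\chi_{2t}$. Lemma 3.3 gives
$$E_Q\int_{B(S,2t)}|\partial^jW_\rho|^m\le Ct^d\rho^{-(\nu+|j|)m}.$$
Since $m>d$, the Sobolev inequality on balls of radius $\rho$ gives, for smooth $Z$,
$$\sup_{B(S,t)}|Z|^m\le C\rho^{-d}\int_{B(S,2t)}\big(|Z|^m+\rho^m|\nabla Z|^m\big).$$
Hence
$$E_Q\sup_{B(S,t)}|\partial^jW_\rho|\le C(t/\rho)^{d/m}\rho^{-\nu-|j|},\qquad|j|\le2.\tag{A.3}$$

The Fourier transform of $K_*$ has Gaussian decay, so all its derivatives lie in $H$. They are bounded by multiples of $K$, by (2.2) and the Gaussian decay of $K-K_*$ and its derivatives at infinity. Lemma 3.2 and the Sobolev inequality give $E_Q\|W_*\|_{C^2(B(S,1))}\le C$.

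By (2.1),
$$y=W_*+\int_0^1W_\rho\,h(\rho)\,d\rho.$$
The integral converges locally uniformly almost surely, because the analogue of (A.3) holds under $P$ on fixed balls and $d/m<\nu$.

For $\rho\le r$, use (A.3) with $t=r$ and $j=0$. For $\rho>r$, use Taylor's formula and (A.3) with $t=\rho$ and $|j|=i$. We obtain
$$E_QO_i(y;S,r)\le Cr^i+C\int_0^r(r/\rho)^{d/m}\rho^{\nu-1}d\rho+Cr^i\int_r^1\rho^{\nu-1-i}d\rho\le C\sigma_i(r).\qquad\square$$

### A.3. Proof of (3.4) for rough fields

As in Aizenman and Grimmett (1991), we switch links on at random. Take a cubic lattice of spacing $\delta/(10\sqrt d)$. Let $\omega$ declare its sites active with probability $t$, independently of each other and of $y$. An *active ball* is an open ball of radius $\delta/2$ about an active site.

Consider $\delta$-chains in $D$ with two kinds of steps. Any step $(p,q)$ may be a *walk*, with score $\min_{[p,q]}f$. If $p$ and $q$ lie in one active ball, the step may instead be a *jump*, with score $\min(f(p),f(q))$. The chain must start in $I$ or in an active ball meeting $I$, and end likewise at $J$. Let $T^\omega$ be the resulting threshold functional. It increases with $\omega$ and depends on finitely many sites. For every $t$ and $c$,
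$$P_{0,c}(I,J;D)\le P(T^\omega>c)\le P_{\delta,c}(I^\delta,J^\delta;D^\delta).\tag{A.4}$$

*Step 1: a link replaces any local change of the field.* Fix $z$. Let $\omega^0$ and $\omega^1$ be $\omega$ with all sites in $B(z,\delta)$ switched off and on, respectively. We claim that
$$T^{\omega^0}(f')\le T^{\omega^1}(f)\quad\text{whenever $f'-f$ is supported in }B(z,\delta/4).\tag{A.5}$$
The ball $B=B(z,\delta/3)$ meets no active ball of $\omega^0$ and lies inside an active ball of $\omega^1$. Take an $\omega^0$-chain, including the segments of its walks. If it misses $B$, its scores are the same for $f$ and $f'$.

Otherwise, let $p$ and $q$ be its first and last points in $B$. If neither is an end of the chain, both lie on $\partial B$, and we replace the part between them by a jump. If $p$ is the initial point, then $p\in I$, and we start the chain at $q$ instead. The final point is treated symmetrically. These two cases cannot both occur, since $I$ and $J$ are at distance at least one. The new chain uses only values of $f$ outside $B(z,\delta/4)$, which proves (A.5).

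*Step 2: comparison of derivatives.* Let $\phi\ge0$ be a nonzero smooth function supported in $B(0,1/4)$. Put $\chi=\phi(\cdot/\delta)/\|\phi(\cdot/\delta)\|_H$ and $\chi^z=\chi(\cdot-z)$. By (2.2), $\chi\le C\chi_\delta$ and $\int\chi\ge\delta^{\nu+d}/C$. Lemma 3.3 and Markov's inequality give a constant $M$ such that, for every pivotal law,
$$E_Q\int\chi(S-z)1_{\{|y_\chi(z)|\le M\}}\,dz\ge\frac12\int\chi.$$
Applying this for each $\omega$ and averaging gives
$$\delta^{\nu+d}Eu(T^\omega)\le C\int E\big[1_{\{|y_\chi(z)|\le M\}}\,\partial_{\chi^z}U(T^\omega)\big]\,dz.\tag{A.6}$$

Write $y=y^\circ+y_\chi(z)\chi^z$, where $y^\circ$ is independent of the standard normal variable $y_\chi(z)$. Put $f_x=y^\circ+x\chi^z$ and
$$\Delta_z(f)=U(T^{\omega^1}(f))-U(T^{\omega^0}(f))\ge0.$$
Given $y^\circ$ and $\omega$, the expectation on the right of (A.6) is at most $U(T^\omega(f_M))-U(T^\omega(f_{-M}))$. By monotonicity and (A.5), for all $x\le-M$ and $x'\ge M$ this is at most
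$$U(T^{\omega^1}(f_{x'}))-U(T^{\omega^0}(f_x))\le\Delta_z(f_{x'})+\Delta_z(f_x).$$
Average $x$ and $x'$ over the two Gaussian tails. The integrand in (A.6) is then at most $CE\Delta_z(y)$.

Switch the boundedly many sites in $B(z,\delta)$ one at a time. For $t\in[1/3,2/3]$, every pattern on these sites has probability at least $1/C$. So $E\Delta_z(y)$ is at most $C$ times the sum, over these sites, of the expected change of $U(T^\omega)$ when that site is switched from off to on. By Russo's formula,
$$\int E\Delta_z(y)\,dz\le C\delta^d\frac d{dt}EU(T^\omega).$$
Thus $\frac d{dt}EU(T^\omega)\ge\delta^\nu Eu(T^\omega)/C$ on $[1/3,2/3]$. Lemma 2.2 and (A.4) give (3.4). □

### A.4. Proof of (3.4) for smooth fields

Put $f^r(s)=\max_{B(s,r)}f$. For $0\le r\le\delta/3$, let $T_r(f)$ be the supremum of $\min_\Gamma f^r$ over paths $\Gamma$ in $D$ from $I$ to $J$. Then $P(T_0>c)=P_{0,c}(I,J;D)$. Sampling a path finely and moving each sample point to a nearby maximiser gives
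$$P(T_{\delta/3}>c)\le P_{\delta,c}(I^\delta,J^\delta;D^\delta).$$

We have $T_{r+\eta}(y)=T_r(y^\eta)$, and $y^\eta=y+\eta|\nabla y|+O(\eta^2)$ locally uniformly. By dominated convergence, the right derivative of $EU(T_r)$ equals $Eu(T_r)\,E_Q|\nabla y(S)|$, where $Q$ is the pivotal law of $T_r$. By Lemma 2.2, it suffices to find a constant $\varepsilon>0$ such that
$$E_Q|\nabla y(S)|\ge r/C\tag{A.7}$$
for $r\le1/C$, whenever $u$ is supported in an interval $[\ell-\varepsilon,\ell+\varepsilon]$.

Truncating $f$ to an interval truncates $T_r(f)$ to the same interval. As in Lemma 2.1, it follows that $y(S)=T_r$ under $Q$. Let $\lambda_{\max}(s)$ be the largest eigenvalue of $\nabla^2y(s)$.

*Step 1: pivotal points are often nondegenerate.* We find constants $M\ge1\ge\varepsilon>0$ with
$$Q\big(N(S)\le M,\ \max(|\nabla y(S)|,|\lambda_{\max}(S)|)\ge\varepsilon\big)\ge1/2.\tag{A.8}$$

Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies in $\{-1,0,1\}^d$. Then $K\mathcal P\subset H_0$, because $\int\hat K(\xi-n)^2/\hat K(\xi)\,d\xi<\infty$ for each such frequency $n$. Since $K>0$, the elements of $K\mathcal P$ realise every value, gradient and Hessian at any given point. Let $K,g_1,\dots,g_k$ be an $H$-orthonormal basis of $K\mathcal P$. Then $|g_i|\le CK$. Put $Y(z)=(y_{g_i}(z))_{i\le k}$.

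Given $(y,S)$, draw $Z\in B(S,1)$ with density proportional to $K(S-z)$. By Lemma 3.2 we can fix $M$, independently of $\varepsilon$, so that $N(S)\le M$ and $|Y(Z)|\le M$ with probability at least $3/4$. Let $\mathcal D_z$ be the event that $|Y(z)|\le M$, that $\|y\|_{C^\beta(B(z,2))}\le M$, and that some $s\in B(z,1)$ satisfies
$$|y(s)-\ell|\le\varepsilon,\qquad|\nabla y(s)|\le\varepsilon,\qquad|\lambda_{\max}(s)|\le\varepsilon.$$
We claim that
$$E\big[1_{\mathcal D_z}\partial_{K(\cdot-z)}U(T_r)\big]\le C_M\varepsilon^\alpha E\big[\partial_{K(\cdot-z)}U(T_r)\big].\tag{A.9}$$
Integration over $z$ then shows that $\mathcal D_Z$ has probability at most $C_M\varepsilon^\alpha$. This gives (A.8) for small $\varepsilon$.

To prove (A.9), take $z=0$; the argument is the same for every $z$. Write $y=y^\circ+xK+Y\cdot g$, where $x=y(0)$ and $(x,Y)$ is a standard normal vector independent of $y^\circ$. Condition on $y^\circ$. Let $\mathcal B$ be the set of $Y$ for which $\mathcal D_0$ holds for some $x$. Necessarily $|x|\le M$.

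Take an $\varepsilon$-net of $B(0,1)$ with at most $C\varepsilon^{-d}$ points. If $Y\in\mathcal B$, there are a net point and an interval of values of $x$, of length $\varepsilon$, for which at that net point
$$|y-\ell|+|\nabla y|\le C_M\varepsilon,\qquad|\lambda_{\max}|\le C_M\varepsilon^\alpha,\qquad\|\nabla^2y\|\le C_M.$$
These conditions define a set of values, gradients and Hessians of volume at most $C_M\varepsilon^{1+d+\alpha}$. The affine map from $(x,Y)$ to these data is surjective, uniformly over $B(0,1)$. So the preimage of this set in $\{|x|\le M+1,|Y|\le M\}$ obeys the same bound. Summing over the net and dividing by the length $\varepsilon$ gives $\lambda(\mathcal B)\le C_M\varepsilon^\alpha$.

The function $\Theta(x,Y)=U(T_r(y^\circ+xK+Y\cdot g))$ is nondecreasing in $x$. Since $|g_i|\le CK$, there is $M'=C_M$ such that
$$\Theta(M,Y)-\Theta(-M,Y)\le\Theta(M',Y')-\Theta(-M',Y'),\qquad|Y|,|Y'|\le M.$$
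Consequently
$$E[1_{\mathcal D_0}\partial_x\Theta\mid y^\circ]\le\lambda(\mathcal B)\inf_{|Y'|\le M}\int_{-M'}^{M'}\partial_x\Theta(x,Y')\,dx\le C_M\varepsilon^\alpha E[\partial_x\Theta\mid y^\circ].$$
This proves (A.9).

*Step 2: a nondegenerate pivotal point has gradient at least of order $r$.* We normalise the $C^\beta$ norm so that it bounds the operator norm of the Hessian. Put $\theta=(\varepsilon/2M)^{1/2}$ and $b_0=\varepsilon\theta/16$. Suppose that
$$y(p)=T_r,\qquad N(p)\le M,\qquad|\lambda_{\max}(p)|\ge\varepsilon,\qquad|\nabla y(p)|\le b_0r.$$
We show that $p\notin\operatorname{supp}\mu$, provided $r>0$ is small in terms of $\varepsilon$ and $M$.

Suppose first that $\lambda_{\max}(p)\ge\varepsilon$. Let $|a|\le r$, and choose a unit eigenvector $e$ for $\lambda_{\max}(p)$ with $e\cdot a\ge0$. The vector $v=\theta re+\theta^2a$ satisfies
$$|v-a|^2\le\theta^2r^2+(1-\theta^2)^2r^2\le r^2,\qquad v\cdot\nabla^2y(p)v\ge\theta^2r^2(\varepsilon-\theta^2M)=\tfrac12\varepsilon\theta^2r^2.$$
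Since $|v|\le2\theta r$, Taylor's formula gives $y(p+v)-y(p)\ge\varepsilon\theta^2r^2/8-CMr^\beta>0$. Thus $y^r>y(p)$ throughout $B(p,r)$. By compactness, a small perturbation of $y$ supported close to $p$ leaves $y^r$, and hence $T_r$, unchanged.

Suppose next that $\lambda_{\max}(p)\le-\varepsilon$. Taylor's formula gives $y(s)<y(p)$ for $r\le|s-p|\le3r$. Hence $y^r<T_r$ on the sphere $\partial B(p,2r)$. A perturbation supported in $B(p,r/2)$ changes $y^r$ only in $B(p,3r/2)$. Every path from $I$ to $J$ that meets this ball also meets the sphere, so its minimum stays below $T_r$ by a fixed amount. Again $T_r$ is unchanged.

It follows that $|\nabla y(S)|\ge b_0r$ almost surely on the event in (A.8). This proves (A.7). □

### A.5. Proof of Theorem 3.4

Here $b$ and $C$ may depend on $c$, $\delta$ and the shape of a rectangle.

*Step 1: crossings for $\delta=0$.* We use the following case of Theorem 1.11 of Muirhead and Vanneuville (2020). Let $q\ge0$ be a nonzero smooth radial function on $\mathbb R^2$ that decays exponentially together with its derivatives, and convolve it with white noise. For a fixed rectangle dilated by $R$, the probability that the excursion set at level $c$ joins two given opposite sides within the rectangle is
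$$\ge1-Ce^{-bR}\quad(c<0),\qquad\le Ce^{-bR}\quad(c>0).\tag{A.10}$$

Our field is the convolution of white noise with a positive radial kernel, either a Bessel or a Gaussian kernel, that decays exponentially. Let $\gamma$ be a smooth radial probability density supported in $B(0,r)$. Then (A.10) holds for $y*\gamma$.

Apply Lemma 3.4, in both directions, to the scores $f(s)$ and $(f*\gamma)(s)$ along crossing paths, with $i=1$ and radius $2r$. Crossing probabilities of $y$ at level $c$ then lie between those of $y*\gamma$ at levels $c\pm C\sigma_1(2r)$. For fixed $c\ne0$ and small $r$, these levels have the sign of $c$. So (A.10) holds for $y$.

*Step 2: case 1.* For the crossing estimates we may assume, by monotonicity, that $\delta\le\delta_0$ and $0\le c\le1$. By (3.4) and (A.10), rectangles of fixed shape and scale $R$ are crossed by $\delta$-chains, up to a margin $\delta$, with probability at least $1-Ce^{-bR}$.

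If the polygonal lines of two $\delta$-chains in $A_c$ meet, the chains lie in one cluster. Indeed, the meeting point is less than $\delta/2$ from a vertex of each.

For large $R$, long crossings of $[-3R,3R]\times[R,2R]$ and of its three rotations contain a circuit around $B(0,R/2)$ inside $B(0,4R)$. A long crossing of $[0,9R]\times[0,R/4]$ joins this circuit to the one at scale $2R$. All these crossings exist at all scales $2^nR$, $n\ge0$, with probability at least $1-Ce^{-bR}$. They then belong to one unbounded cluster, and no other cluster both meets $B(0,R/2)$ and leaves $B(0,4R)$.

This proves existence and uniqueness. Writing $\mathcal C_s$ for the cluster of $s\in A_c$, it also gives
$$P\big(0\in A_c,\ \mathcal C_0\text{ bounded},\ \mathcal C_0\not\subset B(0,4R)\big)\le Ce^{-bR}.\tag{A.11}$$

*Step 3: case 2.* We may assume $c\le1$. Apply (3.3) with $D=[-R-1,R+1]^2$, $I=\{0\}$ and $J=D\setminus(-R,R)^2$. A path from $I$ to $J$ crosses one of four $R\times2R$ rectangles in the short direction. By (A.10), $\mathcal C_0$ leaves $D$ with probability at most $Ce^{-bR}$. So all clusters are bounded, and (A.11) holds again.

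The arguments of Steps 2 and 3, applied directly to paths, show that $c^*(0)=0$.

*Step 4: the limit distribution.* Let $\delta>0$ and $c$ be arbitrary, and put $D'=[\delta,R-\delta]^2$. The clusters of $A_c\cap[0,R]^2$ contained in $D'$ are exactly the clusters of $A_c$ contained in $D'$. There are at most $CR$ other clusters in the window, because distinct clusters are $\delta$-separated. Hence
$$N_x=\int_{A_c\cap D'}\frac{1\{\mathcal C_s\subset D',\ \lambda(\mathcal C_s)>x\}}{\lambda(\mathcal C_s)}\,ds+O(R).$$
By stationarity, $EN_x/R^2$ converges to
$$n(x)=E\big[\lambda(\mathcal C_0)^{-1};\ 0\in A_c,\ \mathcal C_0\text{ bounded},\ \lambda(\mathcal C_0)>x\big].$$
The upper bound is immediate, and the lower bound is Fatou's lemma. We have $n(0)<\infty$ because $N_0\le CR^2$. We have $n(0)>0$ because the law of $y$ has full support on every ball. So $F_R(x)\to F_\infty(x)=1-n(x)/n(0)$, which is a distribution function.

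Finally,
$$\int x\,dF_R=\frac{R^2P(0\in A_c)}{EN_0}\to\frac{P(0\in A_c)}{n(0)},\qquad\int x\,dF_\infty=\frac{P(0\in A_c,\ \mathcal C_0\text{ bounded})}{n(0)}.$$
Clusters are open, so these two values differ exactly when an unbounded cluster has positive probability. The tail bound follows from (A.11) with $R=\sqrt x/8$, since a cluster of area greater than $x$ cannot lie in $B(0,\sqrt x/2)$. □
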